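# INVERT-FBO: Inversion of Optimum Distributions and Rate-Optimal Location Messages for Federated Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent methods for Federated Bayesian Optimization (FBO) let agents communicate where their optima lie and keep their evaluations private. How much such messages can teach has been unknown. We determine this in the hierarchical Gaussian process (GP) model on the $d$-dimensional torus. Each of $N$ objectives is a shared function of smoothness $s$ plus an independent GP deviation with a known Matérn-type kernel of smoothness $\nu<s$. We show that the optimum distribution encodes a fractional derivative of order $\alpha=\min\{\nu,2\}$ of the shared function, and that this nonlinear encoding can be stably inverted. From one approximate optimum location per agent and no function values, the server recovers the whole shared function at the uniform rate $N^{-s/(2s+(d-2\alpha)_+)}$. This rate is minimax up to logarithms. When $d<2\alpha$ it is exactly $N^{-1/2}$, the rate obtained by uploading every objective in full. We also determine the best rate among all interactive protocols with polylogarithmically many bits per agent. Up to logarithms, the single location attains it if and only if $\nu\le2$ or $d\le4$.

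## 1 Introduction

Bayesian Optimization (BO) searches for the maximum of a costly black-box function by maintaining a GP model of it. The model induces a distribution over the location of the optimum. Thompson sampling draws from this distribution, entropy search tries to concentrate it (Hennig and Schuler, 2012), and prior-guided methods accept one as input (Hvarfner et al., 2022).

In FBO, several agents with related objectives cooperate through a server (Dai et al., 2020). Their tasks differ, their bandwidth is limited, and their evaluations must stay local. Wei et al. (2026) ask what such agents ought to exchange. Their answer, GUIDE-FBO, is a compact description of each agent's optimum distribution. They prove that bounded guidance preserves the order of the GP-UCB regret bound. Their favorable result assumes that the guidance already supports the optimum.

The premise of this approach therefore remains open. Under heterogeneity, one agent's optimum can be far from everyone else's, and it appears to say little about the rest of the domain. *What can be learned from optimum locations alone, and could any other short message teach more?*

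We answer both questions for objectives $f_n=f+g_n$, where $f$ is shared and the $g_n$ are independent GP deviations. A small, narrow bump in $f$ barely changes a function value, but it noticeably changes how often an optimum lands on it. Locations thus amplify the fine features that are hardest to learn from evaluations. Our procedure, INVERT-FBO, undoes this amplification to recover $f$.

**Table 1.** Minimax simple regret for the shared objective is $N^{-\zeta}$ up to logarithms. Larger $\zeta$ is better.

| Message from each agent | Exponent $\zeta$ | Source |
|---|---|---|
| One exact value at a point chosen by the server | $s/(2s+d)$ | Standard noisy BO rate |
| **Its optimum location** | $s/(2s+(d-2\min\{\nu,2\})_+)$ | Theorem 3 |
| Best interactive use of $\operatorname{polylog}N$ bits | $s/(2s+(d-2\nu)_+)$ | Theorem 4 |
| Its entire objective | $1/2$ | Theorem 4 |

We make three contributions.

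- We characterize the optimum distribution of a stationary GP with a nonconstant mean. We prove that it determines the mean, up to an additive constant, in a quantitatively stable way. This holds in every dimension and includes nondifferentiable paths.
- We determine the minimax rate of learning from optimum locations. The upper bound permits arbitrary approximate local optimizers and gives a transfer guarantee for new agents.
- We determine the minimax rate among all protocols with short messages, and hence exactly when the optimum location is a rate-optimal message.

## 2 Related Work and Problem Setup

### 2.1 Related Work

We group earlier work by what the learner observes.

In the first group, the learner sees evaluations, models or suggested queries. FBO methods exchange random-feature samples (Dai et al., 2020), query proposals (Yue et al., 2025), or optimum distributions (Wei et al., 2026). Their guarantees do not quantify what a location reveals. For a common objective, Pavlovic et al. (2024) attain centralized regret with communication of the order of the information gain. Wang et al. (2018) learn a GP prior from evaluations on earlier tasks. In our model, one value per agent is a noisy evaluation of $f$, which gives the first row of Table 1 (Scarlett et al., 2017; Vakili et al., 2021). Our communication lower bound follows the hide-and-seek idea of Shamir (2014) and Braverman et al. (2016).

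In the second group, the learner sees maximizers. With finitely many alternatives, choice probabilities determine mean utilities up to a constant (Hotz and Miller, 1993). This inversion is an optimal transport problem (Chiong et al., 2016), and Berthet et al. (2020) study the associated estimator in fixed dimension. On a continuum, work on the maximizer of a GP has established uniqueness (Kim and Pollard, 1990), covariance identities (López and Pimentel, 2018), and existence of densities (Azaïs and Chassan, 2020; Aurzada and Helmer, 2026). Cattaneo et al. (2025) combine shift equivariance with the Cameron–Martin theorem to prove continuity of its distribution function.

We use those two ingredients together with log-concavity, and we differentiate the expected maximum as López and Pimentel do. Our inversion adapts the classical method of freezing the coefficients of an elliptic operator. We know of no earlier stability estimate or minimax rate for recovering the mean of a GP on a continuum from its maximizers.

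### 2.2 Federated Multi-Task Bayesian Optimization

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$ and $e_k(x)=e^{2\pi i k\cdot x}$ for $k\in\mathbb Z^d$. We write $|\cdot|$ for the maximum norm and the distance it induces on $\mathcal X$, and $\hat h_k$ for Fourier coefficients. Let $\mathcal H_s$ consist of the real functions with
$$\|h\|_s^2=\sum_k(1+|k|)^{2s+d}|\hat h_k|^2<\infty .$$
Up to equivalence of norms, this is the reproducing kernel Hilbert space of the periodic Matérn-$s$ kernel.

**Assumption 1 (Hierarchical GP tasks).** Agent $n\in\{1,\dots,N\}$ has objective $f_n=f+g_n$. The $g_n$ are independent copies of a centered real GP $g$ with known covariance $\sum_k\lambda_ke_k(x-x')$, where $\lambda_k\asymp(1+|k|)^{-2\nu-d}$ and $\nu>0$. For known $s>\nu$ and $B>0$, the shared objective $f$ lies in
$$\mathcal F=\Big\{h\in\mathcal H_s:\ \textstyle\int h=0,\ \|h\|_s\le B\Big\}.$$

This covers periodic Matérn-$\nu$ deviations with any variance and lengthscales. The mean-zero condition fixes an additive constant that does not affect optimization.

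The paths of $g$ are continuous and its increments have positive variance. Hence $f_n$ almost surely has a unique maximizer $x_n^*$ (Kim and Pollard, 1990, Lemma 2.6). We call its law $p_f$ the *optimum distribution*. The simple regret of a point for the shared objective is
$$\operatorname{Reg}_f(x)=\max f-f(x).$$
Throughout, $N\ge2$ and
$$\alpha=\min\{\nu,2\},\qquad \zeta(a)=\frac{s}{2s+(d-2a)_+}.$$
Positive constants $c,C$, and those hidden in $\lesssim$, depend only on $d,s,B$ and the kernel.

## 3 Methodology

INVERT-FBO has one round of uploads. Agents report locations, the server inverts their distribution, and the result is used for later decisions.

### 3.1 Optimum Location Extraction

Each agent independently runs a local optimizer and uploads one point $x_n$.

**Assumption 2 (Local accuracy).** The uploads are independent, and $\mathbb E[\max f_n-f_n(x_n)]\le N^{-3/2}$ for every $n$.

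An incumbent or a draw from the agent's posterior optimum distribution qualifies once it reaches this accuracy. The paths have an integrable Hölder norm. Therefore polynomially many noisy evaluations suffice, and the upload can be rounded to $O(\log N)$ bits.

### 3.2 Server-Side Inversion

Fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals one for $|\xi|\le1/2$ and zero for $|\xi|\ge1$. Let $S_j$ multiply the $k$th Fourier coefficient by $\chi(2^{-j}k)$. For $j\ge1$, the operator $\Delta_j=S_j-S_{j-1}$ extracts features of width about $2^{-j}$. Denote its convolution kernel by $\varphi_j$.

Let $J$ be the largest integer with $2^{J(2s+(d-2\alpha)_+)}\le N$. The server forms $\widehat p_j=N^{-1}\sum_n\varphi_j(\cdot-x_n)$ and selects
$$\widehat f\in\arg\min_{h\in\mathcal F}\ \sum_{j=1}^J j^3\,2^{-j\alpha}\,\big\|\widehat p_j-\Delta_jp_h\big\|_\infty .\tag{1}$$
The factor $2^{-j\alpha}$ compensates for the amplification of fine features.

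### 3.3 Decisions and Transfer

The server recommends $\widehat x\in\arg\max\widehat f$, which satisfies $\operatorname{Reg}_f(\widehat x)\le2\|\widehat f-f\|_\infty$. A new agent uses the law of $\widehat f+g$ as its prior.

## 4 Theoretical Analysis

We first describe the optimum distribution and its inverse. We then derive the statistical rate and compare it with arbitrary protocols. Assumption 1 holds throughout, and all proofs are in Appendix A.

**Theorem 1 (Structure of the optimum distribution).** There is an operator $\mathcal L$, depending only on the kernel, with $\mathcal Le_k=\psi(k)e_k$ and
$$\frac{c\,|k|^\alpha}{\log^2(2+|k|)}\le\psi(k)\le C\,|k|^\alpha\log(2+|k|),$$
for which the following holds. For every $f\in\mathcal H_s$, the law $p_f$ has a positive continuous density, and
$$\mathcal Lf(x)-\tfrac12\|f\|_H^2\ \le\ \log p_f(x)\ \le\ \mathcal Lf(x)\qquad(x\in\mathcal X),$$
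where $\|f\|_H^2=\sum_k|\hat f_k|^2/\lambda_k$.

Up to logarithms, $\mathcal L$ has the size of $(-\Delta)^{\alpha/2}$. To first order, optima therefore gather where the shared objective is sharply peaked, whether or not it is high there. This is why the pooled locations must be inverted.

**Proposition 1 (Pooling can select a nearly worst point).** For every $\eta>0$ there is a nonzero $f\in\mathcal F$ such that every mode $x$ of $p_f$ has $\operatorname{Reg}_f(x)\ge(1-\eta)(\max f-\min f)$.

The remainder in Theorem 1 does not shrink with $N$, so the linear approximation is not enough for estimation. The next theorem treats the full nonlinear map and requires no smallness of $B$.

**Theorem 2 (Stable inversion).** For all $f,h\in\mathcal F$ and all integers $J\ge0$,
$$\|h-f\|_\infty\le C\Big(\sum_{j=1}^Jj^3\,2^{-j\alpha}\,\|\Delta_j(p_h-p_f)\|_\infty+2^{-Js}\Big).\tag{2}$$

Thus an error in the optimum distribution at width $r$ costs only about $r^\alpha$ times as much in the objective. This yields the main result.

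**Theorem 3 (Minimax rate of location messages).**

(a) Under Assumption 2, for every $f\in\mathcal F$, the estimator (1) satisfies
$$\mathbb E\|\widehat f-f\|_\infty\le\begin{cases}C\,N^{-1/2},&d<2\alpha,\\ C\,N^{-\zeta(\alpha)}(\log N)^5,&d\ge2\alpha.\end{cases}$$

(b) Every rule $\widehat x$ based on the exact optima $x_1^*,\dots,x_N^*$ satisfies
$$\sup_{f\in\mathcal F}\mathbb E\operatorname{Reg}_f(\widehat x)\ge c\,N^{-\zeta(\alpha)}/\log N .$$

Compared with one evaluation per agent, one location removes up to $2\alpha$ dimensions from the problem. For example, take $d=3$, Matérn-3/2 deviations and $s=5/2$. Evaluations give $N^{-5/16}$, whereas locations give $N^{-1/2}$ up to logarithms.

Exact locations are unchanged if each agent's objective is passed through its own unknown strictly increasing function. For exact uploads, part (a) therefore also covers agents whose performance scales are not comparable.

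We now allow arbitrary messages. In a *protocol*, each agent knows its objective exactly, shared and private randomness are available, and there may be any number of rounds. Earlier messages and the shared randomness determine who sends the next bit. That bit may depend on all earlier messages. The server's messages are free, and the server outputs $\widehat x$.

**Theorem 4 (Minimax rate of arbitrary messages).**

(a) Every protocol has $\sup_{f\in\mathcal F}\mathbb E\operatorname{Reg}_f(\widehat x)\ge cN^{-1/2}$. Averaging the full objectives attains this order.

(b) If each agent sends at most $b$ bits, where $1\le b\le N^{2(s-\nu)/d}$, then
$$\sup_{f\in\mathcal F}\mathbb E\operatorname{Reg}_f(\widehat x)\ge c\,(Nb)^{-s/(2s+d-2\nu)}.$$

(c) A protocol with $O(\log^2N)$ bits per agent has expected regret at most $CN^{-\zeta(\nu)}\log^2N$ on $\mathcal F$.

The best exponent with polylogarithmic messages is therefore $\zeta(\nu)$. Comparing it with $\zeta(\alpha)$ answers our second question.

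**Corollary 1 (Optimality of the location message).** Up to logarithms, one optimum location per agent is minimax optimal among all protocols with polylogarithmically many bits per agent if and only if $\nu\le2$ or $d\le4$. If $d<2\alpha$, it is within a constant factor of unlimited communication.

Finally, recovering $f$ recovers the law of the tasks. Let $\mathcal R_h(\pi)$ be the expected simple regret of a policy $\pi$ on the random objective $h+g$, after $T$ evaluations with independent $\mathcal N(0,\sigma_\epsilon^2)$ noise.

**Corollary 2 (Transfer to a new agent).** Let $\varepsilon_N$ be the bound in Theorem 3(a), and let $\widehat\pi$ minimize $\mathcal R_{\widehat f}$ to within $\eta$. Under Assumption 2,
$$\mathbb E\,\mathcal R_f(\widehat\pi)\le\inf_\pi\mathcal R_f(\pi)+\eta+C\big(1+\sqrt T/\sigma_\epsilon\big)\varepsilon_N .$$

## 5 Conclusion

In the hierarchical GP model, the optimum distribution carries the entire shared objective. One draw per agent recovers it at the best rate available to short messages whenever $\nu\le2$ or $d\le4$. This supports the choice of optimum locations as the object of exchange. It also shows that withholding function values does not conceal the shared landscape.

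Our results concern these messages and do not give a regret bound for the GUIDE-FBO algorithm itself. The gains accrue to the shared objective and to later agents. The constant in Theorem 2 comes from a compactness argument, and we make no claim about the cost of computing (1). Domains with boundary, unknown lengthscales and the endpoint $s=\nu$ remain open.

## Appendix A. Auxiliary Lemmas and Proofs

### A.1 Notation and Standard Tools

Fix $s'\in(\nu,s)$ with $\sigma=s-s'\le1$, and put $V=\mathcal H_{s'}$. The set $\mathcal F$ is compact in $V$. Write $\tau_xh=h(x+\cdot)$ and $e_k=\cos_k+i\sin_k$. Define
$$\omega(k)=|k|^\alpha\log(2+|k|),\qquad [u]=\sum_k\omega(k)|\hat u_k|,\qquad\mathcal K=\{u\in V:u\le u(0)\}.$$
Cauchy–Schwarz and termwise comparison give
$$\|u\|_\infty+\|u\|_H+[u]\lesssim\|u\|_{s'},\qquad\|\tau_xh-\tau_yh\|_{s'}\lesssim|x-y|^\sigma\|h\|_s,\qquad\|h-S_jh\|_\infty\lesssim2^{-js}\|h\|_s.\tag{3}$$

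**Fourier tools.** Put $r=2^{-j}$. The kernel $\varphi_j$ is even and has spectrum in $2^{j-2}<|k|<2^j$. Its derivatives of order $q\ge0$ are $O_{q,M}(r^{-d-q}(1+|x|/r)^{-M})$ for every $M$. A continuous $u$ with $\|\Delta_ju\|_\infty=O(2^{-j\gamma})$ is Hölder of every order below $\min\{\gamma,1\}$. For $\rho\le1/2$, the cutoff $\chi_\rho=\chi(\cdot/\rho)$ on $\mathcal X$ satisfies $[\chi_\rho]\lesssim\rho^{-\alpha}\log(2/\rho)$.

A trigonometric polynomial $w$ of degree $R$ satisfies $\|\nabla w\|_\infty\lesssim R\|w\|_\infty$. Its supremum norm is therefore at most twice its largest absolute value on a grid of $O(R^d)$ points. Let $\Lambda_R=\{R\le|k|\le4R\}$, and let $g_{\Lambda_R}$ be the projection of $g$ onto these frequencies. A Gaussian union bound gives
$$\mathbb E\|g_{\Lambda_R}\|_\infty\lesssim R^{-\nu}\sqrt{\log2R},\qquad\mathbb E\|\Delta_jg\|_\infty\lesssim2^{-j\nu}\sqrt j.\tag{4}$$

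**Gaussian tools.** We use three classical results.

- *Cameron–Martin.* If $\|h\|_H<\infty$, the law of $h+g$ has density $\exp(W(h)-\|h\|_H^2/2)$ with respect to that of $g$. Here $W$ is a linear isometry into centered Gaussian variables, with $\operatorname{Cov}(W(h),g(x))=h(x)$.
- *Prékopa (1973).* The Gaussian measure of a translated convex set is log-concave in the translation.
- *Talagrand (1996).* If the law of $Z$ has relative entropy $D$ with respect to $\mathcal N(0,1)$, then $Z$ can be coupled with $G\sim\mathcal N(0,1)$ so that $\mathbb E(Z-G)^2\le2D$.

**Negative definite functions.** Let $\ell$ be a real linear functional that is nonnegative on $\mathcal K$, extended complex-linearly. Put $a(k)=\ell(e_k)$. Then $a(0)=0$, since $\pm1\in\mathcal K$. Also $-|\sum_ic_ie_{k_i}|^2\in\mathcal K$ whenever $\sum_ic_i=0$, so $a$ is negative definite.

Consequently $\sqrt{|a|}$ is subadditive, and for $t\ge0$ the numbers $e^{-ta(k)}$ are the Fourier coefficients of a probability measure (Berg and Forst, 1975, §§7–8). We will use the implication
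$$R^{-d}\sum_{l\in\Lambda_R}|a(l)|\lesssim R^\nu\log2R\ \text{ for all integers }R\ge1\quad\Longrightarrow\quad|a(k)|\lesssim\omega(k).\tag{5}$$
To prove it, average $|a(k)|\le2|a(l)|+2|a(k-l)|$ over $2|k|\le|l|\le3|k|$. This gives $|a(k)|\lesssim|k|^\nu\log(2+|k|)$. When $\nu>2$, use in addition $|a(k)|\le|k|^2\max_{|l|\le1}|a(l)|$.

### A.2 The Log-Density Functional

We call $Q\ge0$ log-convex if $Q(th+(1-t)h')\le Q(h)^tQ(h')^{1-t}$ for $0<t<1$. Such a function is convex.

**Lemma A.1.** There is a continuously differentiable $F:V\to\mathbb R$, bounded and Lipschitz on balls, with the following properties. Write $P=e^F$.

1. $p_h(x)=P(\tau_xh)$ for $h\in V$.
2. $F$ is concave, $F(0)=0$, and $F(h(-\cdot))=F(h)$.
3. $|DF(h)u-DF(h')u|\le\|h-h'\|_H\|u\|_H$.
4. For $u\in\mathcal K$, the function $Q_u(h)=e^{\|h\|_H^2/2}DP(h)u$ is nonnegative and log-convex.
5. The numbers $\psi(k)=DF(0)e_k$ satisfy $0\le\psi(k)\lesssim\omega(k)$.

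*Proof.* Let $G_m=(m^{-1}\mathbb Z/\mathbb Z)^d$. Let $E_h$ be the event that $0$ maximizes $h+g$ on $G_m$, and set
$$P_m(h)=m^d\Pr(E_h),\qquad F_m=\log P_m.$$
Since all $\lambda_k$ are positive, $g|_{G_m}$ is nondegenerate. Thus $P_m$ is a positive smooth function of $h|_{G_m}$. Stationarity gives $F_m(0)=0$. The law of $g$ is invariant under reflection, and hence so is $F_m$. Prékopa's theorem shows that $F_m$ is concave.

By Cameron–Martin,
$$e^{\|h\|_H^2/2}P_m(h+u)=m^d\,\mathbb E\big[e^{W(h)}1_{E_u}\big].$$
Taking $u=0$ and applying Hölder's inequality shows that $F_m+\frac12\|\cdot\|_H^2$ is convex. If $u\in\mathcal K$, then $E_0\subseteq E_u$. The same argument shows that
$$h\mapsto e^{\|h\|_H^2/2}\big(P_m(h+u)-P_m(h)\big)\quad\text{is nonnegative and log-convex.}\tag{6}$$

In particular $DF_m(0)\ge0$ on $\mathcal K$. The numbers $\psi_m(k)=DF_m(0)e_k$ are real by reflection symmetry, and nonnegative because $\cos_k\in\mathcal K$. Since $W(\lambda_k\cos_k)=\int g\cos_k$, differentiation gives
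$$\sum_{k\in\Lambda_R}\lambda_k\psi_m(k)=\mathbb E[g_{\Lambda_R}(0)\mid E_0]=\mathbb E\,g_{\Lambda_R}(X_m)\le\mathbb E\|g_{\Lambda_R}\|_\infty .$$
Here $X_m$ is the maximizer of $g$ on $G_m$, and the second equality uses stationarity. By (4) and (5), $\psi_m(k)\lesssim\omega(k)$ uniformly in $m$.

The two convexity properties give
$$DF_m(0)h-\tfrac12\|h\|_H^2\le F_m(h)\le DF_m(0)h.\tag{7}$$
By (3), the $F_m$ are uniformly bounded on balls of $V$. Being concave, they are uniformly Lipschitz on balls. As $V$ is separable, a subsequence converges uniformly on compact sets to a function $F$, which satisfies property 2.

The grid maximizer of $h+g$ has law $m^{-d}\sum_{x\in G_m}P_m(\tau_xh)\delta_x$. It converges almost surely to the unique maximizer on $\mathcal X$. The map $x\mapsto\tau_xh$ is continuous into $V$, so passing to the limit proves property 1.

On each finite-dimensional subspace, $F$ is concave and $F+\frac12\|\cdot\|_H^2$ is convex. Such a function is differentiable with a 1-Lipschitz gradient in the $H$ norm. This gives property 3 and, together with the Lipschitz bound on $F$, continuous differentiability on $V$.

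For property 4, pass to the limit in (6), replace $u$ by $tu$, divide by $t$, and let $t\downarrow0$. Finally, (7) applied to $tu$ shows that $DF_m(0)u\to DF(0)u$ along the subsequence. This proves property 5. ∎

### A.3 Ellipticity and Proof of Theorem 1

**Lemma A.2.** Let $A_h(k)=DP(h)e_k$. For $h,h'$ in a ball of $V$, with constants depending also on its radius,
$$|A_h(k)|\lesssim\omega(k),\qquad\operatorname{Re}A_h(k)\gtrsim\frac{|k|^\alpha}{\log^2(2+|k|)},\qquad|A_h(k)-A_{h'}(k)|\lesssim\|h-h'\|_{s'}\,\omega(k).$$

*Proof.* Put $a_h(k)=DF(h)e_k$, so that $A_h=P(h)a_h$. On balls, $P$ is Lipschitz and lies between positive constants.

*Upper bound.* Lemma A.1(3) gives $\sum_k\lambda_k|a_h(k)-a_{h'}(k)|^2\le\|h-h'\|_H^2$. By Cauchy–Schwarz,
$$R^{-d}\sum_{k\in\Lambda_R}|a_h(k)-a_{h'}(k)|\lesssim R^\nu\|h-h'\|_H.\tag{8}$$
Take $h'=0$ and apply Lemma A.1(5) and (5).

*Lower bound.* Fix $k\ne0$ and define
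$$D_k=\mathbb E\sup_{x,\ |y|\le1/|k|}|2g(x)-g(x+y)-g(x-y)|.$$
By (4),
$$D_k\lesssim\sum_{j\ge1}\min\{1,4^j|k|^{-2}\}\,2^{-j\nu}\sqrt j\lesssim|k|^{-\alpha}\log^2(2+|k|).$$

Let $X$ maximize $g$, and let $Y$ maximize $t\cos_k+g$, where $t>0$. There is a $y$ with $|y|\le1/|k|$ and $\cos_k(X+y)=1$. Optimality of $Y$ and of $X$ gives
$$t(1-\cos_k(Y))\le g(X)-g(X+y)\le2g(X)-g(X+y)-g(X-y).$$
Fix $\eta\in(0,1)$ and take $t=2D_k/(1-\cos\eta)$. By Markov's inequality, $Y$ lies in $\{\cos_k\ge\cos\eta\}$ with probability at least $1/2$. This set has volume $\eta/\pi$. It therefore contains a point $x$ with $F(t\,\tau_x\cos_k)\ge\log(\pi/2\eta)$.

The average of $t\,\tau_x\cos_k$ and its reflection is $t'\cos_k$, where $t'=t\cos_k(x)\in(0,t]$. By Lemma A.1(2), $F(t'\cos_k)\ge\log(\pi/2\eta)$. Two more uses of concavity give
$$\frac{t'}2\operatorname{Re}a_h(k)\ge F\Big(h+\frac{t'}2\cos_k\Big)-F(h)\ge\frac12F(2h)+\frac12\log\frac\pi{2\eta}-F(h).$$
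For a small enough $\eta$, depending only on the ball, the right side is at least one. Hence $\operatorname{Re}a_h(k)\ge2/t\gtrsim1/D_k$.

*Continuity.* Put $\varepsilon=\|h-h'\|_{s'}$ and $\ell=DP(h)-DP(h')$. For $u\in\mathcal K$, the convex function $Q_u$ is bounded by $C[u]$ on each ball, by the upper bound. Its Lipschitz constant on each ball is thus $O([u])$, so
$$|\ell(u)|\lesssim\varepsilon[u]\qquad(u\in\mathcal K).$$
Taking $u=\cos_k$ handles the real part.

For the imaginary part, put $I(k)=\ell(\sin_k)$. The function $v=\sin_{k+l}-\sin_k-\sin_l$ satisfies $|v|\le2-\cos_k-\cos_l$. Hence $v+\cos_k+\cos_l\in\mathcal K$, and
$$|I(k+l)-I(k)-I(l)|\lesssim\varepsilon\big(\omega(k)+\omega(l)+\omega(k+l)\big).\tag{9}$$

If $\nu\le2$, then (8), the upper bound and the Lipschitz property of $P$ give $R^{-d}\sum_{\Lambda_R}|I|\lesssim\varepsilon R^\alpha\log2R$. Apply (9) to the pair $l,k-l$ and average over $2|k|\le|l|\le3|k|$. This gives $|I(k)|\lesssim\varepsilon\omega(k)$.

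If $\nu>2$, let $M(R)=\max_{|k|\le R}|I(k)|$. The same three facts give $M(1)\lesssim\varepsilon$. By (9), $M(2R)\le2M(R)+C\varepsilon R^2\log2R$. Iterating gives $M(R)\lesssim\varepsilon R^2\log2R$. ∎

**Proof of Theorem 1.** Define $\mathcal Lf(x)=DF(0)\tau_xf$. The bounds on $\psi=A_0$ are Lemma A.2. The statements about $p_f$ follow from Lemma A.1(1) and the limit of (7), applied to $\tau_xf$. ∎

**Proof of Proposition 1.** Let $f_0(x)=-\cos(2\pi x^{(1)})+\delta\chi_\rho(x)$, where $x^{(1)}$ is the first coordinate and $\delta>0$. Where $|x|\ge\rho$, the function $\chi_\rho$ is minimal, so $\mathcal L\chi_\rho(x)\le0$. On the other hand,
$$\max\mathcal L\chi_\rho\ge\frac{\sum_k\psi(k)|\widehat{\chi_\rho}(k)|^2}{\int\chi_\rho}\to\infty\qquad(\rho\to0).$$
Indeed, $\int\chi_\rho^2\asymp\int\chi_\rho\asymp\rho^d$, each Fourier coefficient is $O(\rho^d)$, and $\psi(k)\to\infty$.

For small $\rho$, the maximum of $\mathcal Lf_0$ therefore exceeds its supremum on $\{|x|\ge\rho\}$. Take $f=\varepsilon(f_0-\int f_0)$. Theorem 1 gives $\log p_f=\varepsilon\mathcal Lf_0+O(\varepsilon^2)$ uniformly. For small $\varepsilon$, we have $f\in\mathcal F$ and every mode lies in $\{|x|<\rho\}$. There,
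$$\frac{\operatorname{Reg}_f(x)}{\max f-\min f}\ge\frac{1+\cos2\pi\rho-\delta}{2+\delta}.$$
Choose $\delta$, then $\rho$, then $\varepsilon$ small. ∎

### A.4 The Linearized Operator and an Approximate Inverse

For $h,u\in V$, define
$$L_hu(x)=DP(\tau_xh)\,\tau_xu=\frac d{dt}\Big|_{t=0}p_{h+tu}(x).$$
This operator annihilates constants. It satisfies the *maximum principle*: $L_hu(x)\ge0$ whenever $u$ is maximal at $x$.

It is also symmetric. Let $\Phi(h)=\mathbb E\max(h+g)$. Uniqueness of the maximizer and dominated convergence give $D\Phi(h)u=\int up_h$. Hence $\Phi$ is twice continuously differentiable on finite-dimensional subspaces, and
$$\int uL_hw=D^2\Phi(h)(u,w)=\int wL_hu.\tag{10}$$

For $f,h\in\mathcal F$, put $L=L_{f,h}=\int_0^1L_{f+t(h-f)}\,dt$. Then
$$p_h-p_f=L(h-f),\qquad Le_k(x)=A(x,k)e_k(x),$$
where $A(x,\cdot)$ is negative definite. By Lemma A.2 and (3), uniformly in $f$ and $h$,
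$$|A(x,k)|\lesssim\omega(k),\qquad\operatorname{Re}A(x,k)\gtrsim\frac{|k|^\alpha}{\log^2(2+|k|)},\qquad|A(x,k)-A(y,k)|\lesssim|x-y|^\sigma\omega(k).\tag{11}$$
Let $L^\circ e_k=A(0,k)e_k$ be the operator frozen at zero. It also satisfies the maximum principle.

In the next two lemmas, $r=2^{-j}$. We write $a\lessapprox b$ if $a\le C_\eta r^{-\eta}b$ for every $\eta>0$, uniformly in $j,f,h$ and all spatial parameters.

**Lemma A.3 (Localization).** Let $M\in\{L,L^\circ\}$ and $v=\varphi_j(\cdot-z)$. For every $\rho>0$,
$$\|Mv\|_1\lessapprox r^{-\alpha},\qquad\int_{|x-z|>\rho}|Mv|\lessapprox\rho^{-\alpha}.$$

*Proof.* Both $M$ and its adjoint $M^*$ annihilate constants, and $\|Mu\|_\infty+\|M^*u\|_\infty\lesssim[u]$. Center all cutoffs at $z$. Fix $\eta\in(0,1)$ and put $\rho_0=r^{1-\eta}$. Since $[v]\lesssim jr^{-d-\alpha}$,
$$\int_{|x-z|\le4\rho_0}|Mv|\lesssim jr^{-\alpha-\eta d}.\tag{12}$$

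The set $\{|x-z|>\rho\}$ is empty when $\rho\ge1/2$. Suppose that $4\rho_0\le\rho<1/2$, and let $v_1=v\chi_{\rho_0}$. Rapid decay of $\varphi_j$ bounds the derivatives of $v-v_1$ up to order $d+3$ by $C_\eta$. Hence $\|M(v-v_1)\|_\infty\le C_\eta$.

Choose $\bar v=Cr^{-d}\chi_{2\rho_0}\ge|v_1|$. Where $|x-z|\ge2\rho_0$, both functions $\bar v\pm v_1$ attain their minimum, zero. The maximum principle gives $|Mv_1|\le-M\bar v$ there. Thus
$$\int_{|x-z|>\rho}|Mv_1|\le-\int(1-\chi_\rho)M\bar v=\int\bar v\,M^*\chi_\rho\lesssim jr^{-\eta d}\rho^{-\alpha}.$$
Together with (12), this gives $\|Mv\|_1\le C_\eta jr^{-\alpha-\eta d}$. For $\rho<4\rho_0$, use this last bound and $r^{-\alpha}\lesssim r^{-\eta\alpha}\rho^{-\alpha}$. Since $\eta$ is arbitrary, both claims follow. ∎

**Lemma A.4 (Approximate inverse).** Let $\theta=\sigma/(\sigma+d+\alpha)$. For every $j\ge1$ and $x_0\in\mathcal X$, there is a positive measure $\mu$ of mass at most $Cj^3r^\alpha$ for which
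$$E=\varphi_j(\cdot-x_0)-L(\varphi_j*\mu)$$
satisfies
$$\int|x-x_0|^\beta|E(x)|\,dx\le C_\beta\,r^{\beta+\theta(\alpha-\beta)/2}\qquad(0\le\beta<\alpha).$$

*Proof.* Translating $f$ and $h$, we may assume that $x_0=0$. Let $\pi_t$ be the probability measure with Fourier coefficients $e^{-tA(0,k)}$. Set
$$t_*=C_1j^3r^\alpha,\qquad\mu=\int_0^{t_*}\pi_t\,dt.$$
Then $L^\circ(\varphi_j*\mu)=\varphi_j-\varphi_j*\pi_{t_*}$. By (11),
$$\|\varphi_j*\pi_{t_*}\|_\infty\lesssim r^{-d}e^{-cC_1j}\le r^2$$
when $C_1$ is large. With $v_z=\varphi_j(\cdot-z)$, it follows that, uniformly on $\mathcal X$,
$$E=\int(L^\circ-L)v_z\,\mu(dz)+O(r^2).\tag{13}$$

Since $|1-e^{-tA}|\le t|A|$ when $\operatorname{Re}A\ge0$,
$$\pi_t(|z|>\rho)\le\int(1-\chi_\rho)\,d\pi_t\lesssim t[\chi_\rho].$$
Hence $\mu(|z|>\rho)\lessapprox r^{2\alpha}\rho^{-\alpha}$ for $\rho\ge r/2$.

Put $\rho_1=r^{1-\theta}$, so that $\rho_1^{\sigma+d+\alpha}=r^{d+\alpha}$. For $|z|\le\rho_1$, use the last bound in (11) on $\{|x-z|\le\rho_1\}$, and Lemma A.3 on its complement. This gives
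$$\|(L^\circ-L)v_z\|_1\lessapprox\rho_1^{\sigma+d}r^{-d-\alpha}+\rho_1^{-\alpha}=2\rho_1^{-\alpha}.$$
For $|z|>\rho_1$, use the first bound of Lemma A.3 and the tail bound on $\mu$. Then (13) gives $\|E\|_1\lessapprox(r/\rho_1)^\alpha$.

For $\rho\ge\rho_1$, split (13) at $|z|=\rho/2$. Lemma A.3 and the tail bound on $\mu$ give $\int_{|x|>\rho}|E|\lessapprox(r/\rho)^\alpha$. Summing over dyadic shells, with $\beta<\alpha$,
$$\int|x|^\beta|E|\lessapprox C_\beta\,\rho_1^\beta(r/\rho_1)^\alpha=C_\beta\,r^{\beta+\theta(\alpha-\beta)}.\qquad∎$$

By symmetry of $L$, we have $\int E=0$. Every continuous $u$ therefore satisfies
$$\Delta_ju(x_0)=\int u\,L(\varphi_j*\mu)+\int(u-u(x_0))E.\tag{14}$$

**Lemma A.5 (Uniqueness).** If $u$ is continuous and $\int uLw=0$ for every real trigonometric polynomial $w$, then $u$ is constant.

*Proof.* Constants in this proof may depend on $u$. Let $\gamma_*$ be the supremum of the $\gamma$ with $\|\Delta_ju\|_\infty=O(2^{-j\gamma})$.

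Suppose that $u$ is Hölder of order $\beta\in[0,\alpha/2)$. Then (14) and Lemma A.4 give $\gamma_*\ge\beta+\theta\alpha/4$. Taking $\beta=0$ shows that $\gamma_*>0$. If $\gamma_*\le\alpha/2\le1$, we could let $\beta\uparrow\gamma_*$ and reach a contradiction. Hence $\|\Delta_ju\|_\infty\lesssim2^{-j\gamma}$ for some $\gamma\in(\alpha/2,\alpha)$.

Fix $0<\eta<2\gamma-\alpha$. For $j\ge2$ we have $\Delta_ju=\varphi_j*(u-S_{j-2}u)$, so Lemma A.3 gives $\|L\Delta_ju\|_1\lesssim2^{j(\alpha+\eta-\gamma)}$. With $u_i=S_iu$,
$$\int u_iLu_i=\int(u_i-u)Lu_i=O(2^{i(\alpha+\eta-2\gamma)})\to0.\tag{15}$$

It remains to compare this quadratic form with that of $\mathcal L$. For a real trigonometric polynomial $w$, let $w_x=-(\tau_xw-w(x))^2\in\mathcal K$. For any $q\in V$, expanding the square and using $\int L_q(w^2)=0$ gives
$$\int wL_qw=\frac12\int DP(\tau_xq)\,w_x\,dx\ge0.$$
Log-convexity gives $Q_{w_x}(0)^2\le Q_{w_x}(\tau_xq)\,Q_{w_x}(-\tau_xq)$. Take $q=f+t(h-f)$ and apply Cauchy–Schwarz in $(x,t)$. With $L^-=L_{-f,-h}$, we obtain
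$$\Big(\sum_k\psi(k)|\hat w_k|^2\Big)^2\lesssim\Big(\int wLw\Big)\Big(\int wL^-w\Big).\tag{16}$$

The quantity $(\int wL^-w)^{1/2}$ is a seminorm, and Lemma A.3 also applies to $L^-$. Its value at $u_i$ is thus at most $C\sum_j2^{j(\alpha+\eta-2\gamma)/2}<\infty$. Apply (16) to $w=u_i$ and use (15). This gives $\psi(k)|\hat u_k|^2=0$ for every $k$, so $u$ is constant. ∎

### A.5 Proof of Theorem 2

Let $u=h-f$, and let $\Gamma$ be the expression in parentheses in (2). By symmetry,
$$\int u\,L(\varphi_j*\mu)=\int\Delta_j(p_h-p_f)\,d\mu .$$
Put $\kappa=\theta\alpha/2$. Equation (14) and Lemma A.4 with $\beta=0$ give
$$\|\Delta_ju\|_\infty\lesssim j^32^{-j\alpha}\|\Delta_j(p_h-p_f)\|_\infty+2^{-j\kappa}\|u\|_\infty .$$
Sum over $i<j\le J$ and bound the remaining frequencies by (3). For every $i\ge0$,
$$\|u-S_iu\|_\infty\lesssim\Gamma+2^{-i\kappa}\|u\|_\infty.\tag{17}$$

Suppose that no constant works in (2). Then there are $f_m\ne h_m$ and $J_m$ such that $\Gamma_m/\|u_m\|_\infty\to0$, where $u_m=h_m-f_m$. The $u_m$ are uniformly bounded, so $J_m\to\infty$.

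Put $v_m=u_m/\|u_m\|_\infty$. By (17),
$$\limsup_m\|v_m-S_iv_m\|_\infty\lesssim2^{-i\kappa}.$$
Each $S_i$ has finite rank, so a subsequence of $v_m$ converges uniformly. Its limit $v$ has $\int v=0$ and $\|v\|_\infty=1$. By compactness of $\mathcal F$, we may also assume that $f_m\to f$ and $h_m\to h$ in $V$, with $f,h\in\mathcal F$.

For every real trigonometric polynomial $w$,
$$\int v_m\,L_{f_m,h_m}w=\frac{\int w\,(p_{h_m}-p_{f_m})}{\|u_m\|_\infty}\to0.$$
Indeed, only finitely many frequency blocks enter the numerator, so it is $O_w(\Gamma_m)$ for large $m$. Lemma A.2 gives $L_{f_m,h_m}w\to L_{f,h}w$ uniformly. Hence $\int vL_{f,h}w=0$ for all $w$. By Lemma A.5, $v$ is constant, which is a contradiction. ∎

### A.6 Proof of Theorem 3

**Part (a).** The criterion in (1) is continuous on the compact set $\mathcal F\subset V$, so a measurable minimizer exists. Fix $1\le j\le J$ and put $r=2^{-j}$. The choice of $J$, together with $s>\alpha$, ensures that
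$$r^{-d}\le r^{-(2s+d-2\alpha)}\le N,\qquad N^{-3/2}\le r^\alpha/N.$$

We first control the effect of inexact optimization. Let $w$ be a real trigonometric polynomial of degree at most $2/r$ with $\|w\|_1\lesssim1$. Its coefficients are bounded, so $\|w\|_s\lesssim r^{-s-d}$ and $[w]\lesssim jr^{-d-\alpha}$.

Put $t=(r^{d+2\alpha}/N)^{1/2}$, so that $\|tw\|_s\lesssim1$. Assumption 2, Taylor's formula, (10) and Lemma A.2 give
$$\Phi(f)-N^{-3/2}+t\,\mathbb Ew(x_n)\le\Phi(f+tw)\le\Phi(f)+t\int wp_f+Ct^2[w].$$
Applying this also to $-w$ yields
$$\Big|\mathbb Ew(x_n)-\int wp_f\Big|\lesssim j\sqrt{r^{-d}/N}.\tag{18}$$

With $w=\varphi_j(x-\cdot)$, inequality (18) bounds the bias of $\widehat p_j(x)$. With $w=r^d\varphi_j(x-\cdot)^2$, it gives $\mathbb E\varphi_j(x-x_n)^2\lesssim jr^{-d}$, because $p_f$ is bounded. Also $\|\varphi_j\|_\infty\lesssim r^{-d}$. Bernstein's inequality on a grid of $O(r^{-d})$ points now gives
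$$\mathbb E\|\widehat p_j-\Delta_jp_f\|_\infty\lesssim j\sqrt{r^{-d}/N}+jr^{-d}/N\lesssim j\sqrt{2^{jd}/N}.$$

The criterion at $\widehat f$ is no larger than at $f$. By the triangle inequality and Theorem 2,
$$\mathbb E\|\widehat f-f\|_\infty\lesssim N^{-1/2}\sum_{j=1}^Jj^4\,2^{j(d/2-\alpha)}+2^{-Js}.$$
If $d<2\alpha$, the sum is bounded and $2^{-Js}\asymp N^{-1/2}$. Otherwise both terms are $O(N^{-\zeta(\alpha)}\log^5N)$.

**Part (b).** For a function $u$ with mean zero and any $x$,
$$\operatorname{Reg}_u(x)+\operatorname{Reg}_{-u}(x)=\max u-\min u\ge\max u.$$
Let $\mathbb P_u$ be the law of the server's information when $f=u$. Integrating against the common part of $\mathbb P_u$ and $\mathbb P_{-u}$ gives
$$\operatorname{TV}(\mathbb P_u,\mathbb P_{-u})\le\tfrac12\quad\Longrightarrow\quad\max_{f=\pm u}\mathbb E\operatorname{Reg}_f(\widehat x)\ge\tfrac14\max u.\tag{19}$$

First take $u(x)=c_1N^{-1/2}\cos(2\pi x^{(1)})$. Even if the server sees every objective in full, the relative entropy between the two laws is $2N\|u\|_H^2\lesssim c_1^2$. For small $c_1$, Pinsker's inequality and (19) give the lower bound $cN^{-1/2}$. This settles $d\le2\alpha$.

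For $d>2\alpha$, let $R=\lceil N^{1/(2s+d-2\alpha)}\rceil$ and
$$u=\frac{c_1R^{-s-d}}{\log(2+R)}\sum_{0<|k|\le R}e_k.$$
For small $c_1$ we have $\pm u\in\mathcal F$, $\|\mathcal Lu\|_\infty\le1$ and $\|\mathcal Lu\|_2^2\lesssim c_1^2/N$. Theorem 1 and $\int\mathcal Lu=0$ give
$$\operatorname{KL}(p_{\pm u}\,\|\,1)\le\int p_{\pm u}^2-1\le\int\big(e^{\pm2\mathcal Lu}-1\mp2\mathcal Lu\big)\lesssim c_1^2/N.$$
Both $N$-sample laws are thus within total variation $1/4$ of the uniform law when $c_1$ is small. Since $u(0)\gtrsim c_1R^{-s}/\log(2+R)$, implication (19) completes the proof. ∎

### A.7 Proof of Theorem 4

**Part (a).** The lower bound was proved in Section A.6. For the upper bound,
$$\mathbb E\Big\|N^{-1}\sum_nf_n-f\Big\|_\infty=N^{-1/2}\,\mathbb E\|g\|_\infty.$$

**Part (b).** Let $R=\lceil(Nb)^{1/(2s+d-2\nu)}\rceil$ and $\delta=c_1R^{\nu-s}$, with $c_1\le1$ small. The condition on $b$ gives $\delta^2b\le1$. For each $z$ in the grid $G_R$, define
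$$u_z=\delta\sqrt{2R^{-d}}\sum_{k\in\{1,\dots,R\}^d}\sqrt{\lambda_k}\,\cos_k(\cdot-z).$$
By discrete Fourier orthogonality, the functions $u_z/\delta$ are orthonormal for $\|\cdot\|_H$. Moreover,
$$\|u_z\|_s\lesssim c_1,\qquad u_z(z)\gtrsim c_1R^{-s},$$
so $\pm u_z\in\mathcal F$. The variables $Z_z=W(u_z)/\delta$ are independent standard Gaussians. The likelihood ratio of $u_z+g$ with respect to $g$ is $e^{\delta Z_z-\delta^2/2}$.

*One agent.* Let $U$ be a set of paths with $\Pr(g\in U)=e^{-\ell}$. Put $m_z(U)=\mathbb E[e^{\delta Z_z-\delta^2/2}\mid g\in U]$. We claim that
$$\sum_z\big(m_z-1-\log m_z\big)\lesssim\delta^2\ell\,e^{5\delta\sqrt\ell}.\tag{20}$$

Let $D_z$ be the relative entropy of the conditional law of $Z_z$ with respect to $\mathcal N(0,1)$. Superadditivity against a product measure gives $\sum_zD_z\le\ell$. Let $Z$ have this conditional law, and couple it with a standard Gaussian $G$ so that $\mathbb E(Z-G)^2\le2D_z$.

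For $t\ge0$,
$$\Pr(Z>\sqrt{2\ell}+t)\le e^{\ell-(\sqrt{2\ell}+t)^2/2}\le e^{-t^2/2}.$$
Hence $\mathbb Ee^{2\delta Z}\lesssim e^{2\delta\sqrt{2\ell}}$, and Cauchy–Schwarz gives
$$|m_z-1|\le\delta\,\mathbb E\big[|Z-G|(e^{\delta Z}+e^{\delta G})\big]\lesssim\delta\sqrt{D_z}\,e^{\delta\sqrt{2\ell}}.$$
Since $\mathbb EZ\ge-\sqrt{2\ell}$, Jensen's inequality gives $m_z\gtrsim e^{-\delta\sqrt{2\ell}}$. Now (20) follows from $m-1-\log m\le(m-1)^2/m$.

*The protocol.* Condition on all shared and private randomness, which makes the protocol deterministic. The inputs that produce a given transcript form a product set $U_1\times\dots\times U_N$. Let $\ell_n=-\log\Pr(g\in U_n)$.

With the other inputs fixed, the transcript is determined by the bits of agent $n$. It then takes at most $2^b$ values, and the corresponding sets $U_n$ partition that agent's inputs. Under $f=0$, it follows that
$$\mathbb P_0(\ell_n>b+t)\le e^{-t}\qquad(t\ge0).$$
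Since $\delta^2b\le1$, we obtain $\mathbb E_0[\ell_ne^{5\delta\sqrt{\ell_n}}]\lesssim b$.

The likelihood ratio of the transcript is $\prod_nm_z(U_n)$. Each factor is the conditional expectation of one agent's likelihood ratio given the transcript, so $\mathbb E_0m_z(U_n)=1$. By (20),
$$R^{-d}\sum_z\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_{u_z})=R^{-d}\sum_{n,z}\mathbb E_0\big[m_z(U_n)-1-\log m_z(U_n)\big]\lesssim\frac{Nb\,\delta^2}{R^d}\le c_1^2.$$

The same bound holds for $-u_z$. Averaging over the randomness gives both bounds for the joint law of the randomness and the transcript. For small $c_1$, some $z$ therefore has $\operatorname{TV}(\mathbb P_{u_z},\mathbb P_{-u_z})\le1/2$. By (19), the worst-case regret is at least $cR^{-s}$.

**Part (c).** Let $J'$ be the largest integer with $2^{J'(2s+(d-2\nu)_+)}\le N$. Draw independent uniform points $z_n$ from the shared randomness. Agent $n$ sends $Y_{n,j}=\Delta_jf_n(z_n)$ for $1\le j\le J'$. With $\widetilde\varphi_j$ the kernel of $S_{j+1}$, the server forms
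$$\widetilde f=\sum_{j=1}^{J'}\frac1N\sum_nY_{n,j}\,\widetilde\varphi_j(\cdot-z_n),$$
whose mean is $S_{J'}f$.

Given $z_n$, the variable $Y_{n,j}$ is Gaussian with mean and standard deviation $O(2^{-j\nu})$. Also $\|\widetilde\varphi_j\|_1\lesssim1$ and $\|\widetilde\varphi_j\|_\infty\lesssim2^{jd}\le N$. The summands therefore satisfy Bernstein's moment condition with variance $O(2^{j(d-2\nu)})$ and scale $O(2^{j(d-\nu)})$. The grid argument of Section A.6 gives
$$\mathbb E\|\widetilde f-f\|_\infty\lesssim N^{-1/2}\sum_{j=1}^{J'}j\,2^{j(d/2-\nu)}+2^{-J's}\lesssim N^{-\zeta(\nu)}\log^2N.$$

Clip each $Y_{n,j}$ to $[-N,N]$ and round it to precision $N^{-2}$. This uses $O(\log^2N)$ bits per agent and adds $O(1/N)$ to the expected error. The server outputs a maximizer of the resulting function. ∎

### A.8 Proof of Corollary 2

Let $h\in\mathcal F$ and $\varepsilon=\|h-f\|_\infty$. Fix a policy $\pi$ and condition on $g$. Its trajectories on $f+g$ and on $h+g$ have relative entropy at most $T\varepsilon^2/(2\sigma_\epsilon^2)$. Their total variation distance is thus at most $\sqrt T\varepsilon/(2\sigma_\epsilon)$.

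The two regret functions differ by at most $2\varepsilon$. The first is bounded by $2\|f+g\|_\infty$, whose expectation is $O(1)$. Hence, for every $\pi$,
$$|\mathcal R_f(\pi)-\mathcal R_h(\pi)|\lesssim\big(1+\sqrt T/\sigma_\epsilon\big)\varepsilon .$$
Apply this with $h=\widehat f$, both to $\widehat\pi$ and to an arbitrary competing policy. Taking expectations and using Theorem 3(a) completes the proof. ∎
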